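# Exploration with Learned Features via Matrix-Risk-Seeking Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep reinforcement learning (RL) agent changes its features while it explores, and training makes them accurate only on the states it visits. Guarantees for policy gradient usually ask for more: either the agent already covers the states of an optimal policy, or its features are accurate there. We show that neither is needed. Starting from the epistemic-risk-seeking game of O'Donoghue (2023), we replace the scalar risk-seeking parameter by a matrix. We prove that, in every finite-action episodic Markov decision process and for every feature map, the regret of a policy is bounded by the gradients of the new game and the error of the features *on the policy's own data*. The bound contains no mismatch coefficient, transfer error or number of states. It follows that simultaneous stochastic gradient ascent-descent, using each episode once, explores whenever a slowly trained network predicts its own data well. For environments with multinomial-logit dynamics the guarantee is unconditional. Gradient descent learns the hidden layer, explores and attains average regret $\epsilon$ in polynomial time, although any fixed features that represent the values of this class need exponential dimension and norm.

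## 1 Introduction

An RL agent chooses the data on which its network is trained. If the features confuse two states, an exploration bonus built from them cannot favor one over the other. The agent may then never collect the data that would correct the confusion. A theory of exploration for deep RL has to break this circle, and has to do it for an agent that learns by small gradient steps.

The theory of policy gradient has mostly avoided the circle by assumption. Stationary points are near-optimal when a distribution mismatch coefficient is bounded (Kakade & Langford, 2002; Agarwal et al., 2021; Bhandari & Russo, 2024), which fails in hard exploration problems. Policy covers remove the coefficient (Agarwal et al., 2020a; Feng et al., 2021), but pay a *transfer error*, measured on the states of a comparator policy. Recent work weakens this condition while still imposing it under the comparator (Naskar et al., 2026). Optimistic actor-critics obtain good rates from a function class that is assumed correct everywhere (Liu et al., 2023; Tan et al., 2025; Lin et al., 2026). Bolland et al. (2024) give empirical evidence that bonuses can remove bad local optima.

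A second line of work learns the features of a low-rank environment (Agarwal et al., 2020b; Uehara et al., 2022; Zhang et al., 2022; Mhammedi et al., 2023; Modi et al., 2024). It is the closest to ours. In particular, Uehara et al. showed that an elliptical bonus in learned features is nearly optimistic once the model fits the collected data. These algorithms keep data or policies, call a global optimization oracle for the features, and plan by dynamic programming.

O'Donoghue (2023) proposed a much simpler agent, epistemic-risk-seeking actor-critic (ERSAC). It runs gradient ascent-descent on a zero-sum game between the policy and a risk-seeking parameter. Its regret bound, however, applies to an exact solution of the game, assumes a valid uncertainty signal, and grows with the number of states. A guarantee for the gradient algorithm was left open.

We modify that game and prove such a guarantee, with features that are learned along the way. Our main theorem says that, once the risk-seeking player has adapted, one of three things must hold: the policy is near-optimal, or it has a noticeable gradient, or the features make a noticeable error on the data now being collected. A feature error that matters for control therefore cannot stay hidden from training. To our knowledge this gives the first polynomial guarantee in which plain stochastic gradients both explore and learn features that no kernel can replace. The polynomial has very high degree, and we do not analyze ERSAC in its original form.

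## 2 Preliminaries

The environment is a Markov decision process (MDP) with $L$ layers $\mathcal S_1,\dots,\mathcal S_L$, a terminal layer $\mathcal S_{L+1}$, $A\ge2$ actions and initial distribution $\rho$. The layers are standard Borel spaces and all maps are taken to be measurable. Action $a$ in state $s$ produces an *outcome* $(r,s')\sim P(\cdot\mid s,a)$, with $r\in[0,1]$. For a function $g$ of the outcome, $Pg(s,a)$ is its mean and $Pg(s)\in\mathbb R^A$ collects these means. We write $\mathbb E_\pi$ for expectation over an episode played with policy $\pi$. Nothing else is assumed about the MDP.

For $x\in\mathbb R^A$, let $\operatorname{sd}(x)$ be its standard deviation under a uniform action, and let $\operatorname{sp}(x)=\max_a x_a-\min_a x_a$. Then
$$\operatorname{sp}(x)\le\sqrt{2A}\,\operatorname{sd}(x).\tag{1}$$

### 2.1 Regret

Let $V^\pi$, $V^\star$ and $Q^\star$ be the usual value functions. The regret of one episode and of $N$ episodes are
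$$\mathcal R(\pi)=\mathbb E_{s\sim\rho}\big(V^\star(s)-V^\pi(s)\big),\qquad \mathrm{Regret}(N)=\mathbb E\sum_{t=1}^N\mathcal R(\pi^t).$$
Our bounds hold for each MDP, so averaging them bounds the Bayesian regret under any prior.

### 2.2 Training error

A *feature map* is any $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$, such as the last hidden layer of a network. Let $\phi(s)$ be the $A\times d$ matrix of features at $s$, and let $C(s)$ be their covariance under a uniform action. Thus $v^\top C(s)v=\operatorname{sd}(\phi(s)v)^2$ and $\operatorname{tr}C(s)\le1$.

Fix $B\ge1$. The *training error* of $\phi$ under $\pi$ is $\zeta(\phi,\pi)=(\sum_l\zeta_l^2)^{1/2}$, where
$$\zeta_l^2=\sup_{0\le g\le1}\ \min_{\|v\|\le B}\ \mathbb E_\pi\operatorname{sd}\big(Pg(s_l)-\phi(s_l)v\big)^2.\tag{2}$$
It measures how well a linear head can predict the effect of the actions on the outcome. This is the representation-learning objective of Modi et al. (2024) and Zhang et al. (2022), restricted to differences between actions and evaluated under the single policy $\pi$.

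## 3 Risk-Seeking Values

ERSAC builds on K-learning (O'Donoghue, 2021). Given an uncertainty signal $\sigma$, its game is
$$\max_\pi\min_{\tau>0}\ \mathbb E_\pi\sum_l\Big(r_l+\frac{\sigma^2(s_l,a_l)}{2\tau}+\tau H(\pi(s_l))\Big),$$
where $H$ is entropy. Small gradients in this game do not imply small regret. Consider a tabular two-action lock that pays $1$ if all $L$ actions are correct, with $\sigma$ constant. At the uniform softmax policy and $\tau=\sigma/\sqrt{2\log2}$, the gradient has norm $2^{-L}\sqrt{L/2}$, while the regret is $1-2^{-L}$. We make three changes.

1. The risk-seeking parameter becomes a matrix acting on the features, and no external $\sigma$ is used. This extends the per-action parameters of O'Donoghue & Lattimore (2021) and Tarbouriech et al. (2023).
2. The bonus saturates, like those of Brafman & Tennenholtz (2002) and Agarwal et al. (2020a).
3. The policy occasionally acts at a high temperature, which keeps its gradient informative about every action.

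For an accuracy $\epsilon\in(0,1]$ set
$$R=4L^2B,\quad \tau=\frac{\epsilon}{16L\log A},\quad \gamma=\frac\tau R,\quad \lambda=\frac{\epsilon^2}{1024AL^2R^2},\quad \alpha=\frac{\epsilon^3}{1024\,dL^5}.$$

**The policy.** The policy player chooses heads $w=(w_1,\dots,w_L)$ in $\mathcal W=\{w:\|w_l\|\le R\ \text{for all }l\}$. For $s\in\mathcal S_l$ put $f(s)=\phi(s)w_l$ and $p^c=\operatorname{softmax}(f(s)/c)$. The policy and its entropy bonus are
$$\pi(s)=(1-\gamma)p^\tau+\gamma p^R,\qquad h(s)=(1-\gamma)\tau H(p^\tau)+\gamma RH(p^R).$$
The regularizer is matched to the parameterization, as in Labbi et al. (2026). Since $|f|\le R$,
$$p^R_a\ge\frac1{8A},\qquad \pi(s,a)\ge\frac\gamma{8A},\qquad 0\le h\le\frac\epsilon{8L}.\tag{3}$$

**The bonus.** The risk-seeking player chooses positive semidefinite matrices $X=(X_1,\dots,X_L)$. For $s\in\mathcal S_l$ put
$$T_l=\lambda I+X_l,\qquad u(s)=\operatorname{tr}\big(T_l^{-1}C(s)\big),\qquad b(s)=2L\,\frac{u(s)}{1+u(s)}.$$
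When $T_l$ is a multiple of the identity, $u$ is a variance divided by a scalar, as in ERSAC.

The risk-seeking values of $\pi$ are
$$K(s,a)=P(r+J)(s,a),\qquad J(s)=b(s)+h(s)+\langle\pi(s),K(s)\rangle,$$
with $J=0$ on $\mathcal S_{L+1}$. Both $J(s)$ and $r+J(s')$ lie in $[0,4L^2]$.

## 4 Saddle-Point Problem

For given features the game is
$$\max_{w\in\mathcal W}\ \min_{X\succeq0}\ F(w,X;\phi),\qquad F=\mathbb E_{s\sim\rho}J(s)+\frac\alpha2\|X\|^2,\tag{4}$$
where matrix norms are Frobenius. Minimizing over $X$ leaves a concave function of the state distribution as an exploration term, in the spirit of Hazan et al. (2019). We will need neither strong duality nor a global solution. The policy player's distance from stationarity is
$$\mathrm{Gap}=\max_{w'\in\mathcal W}\langle\nabla_wF,w'-w\rangle\le2R\sqrt L\,\|\nabla_wF\|.$$

### 4.1 The connection to regret

Fix $(w,X,\phi)$, let $\pi$ be the resulting policy, and write $\zeta=\zeta(\phi,\pi)$. Following O'Donoghue (2023), we separate out the optimism:
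$$\mathcal R(\pi)=\mathbb E_{s\sim\rho}\big(V^\star(s)-J(s)\big)+\mathrm{Optimism},\qquad \mathrm{Optimism}=\mathbb E_\pi\sum_l\big(b(s_l)+h(s_l)\big).\tag{5}$$
Define
$$\Sigma_l=\mathbb E_\pi C(s_l),\qquad \mathcal E=\frac{16R^2}\tau\,\mathrm{Gap}+\frac{128AL^4R^2}{\tau^2}\,\zeta^2.$$
The risk-seeking player has a convex problem, even though the bonus saturates. It lowers the bonus only in directions that the policy visits.

**Lemma 1.** *$F$ is $\alpha$-strongly convex in $X$, and $\nabla_XF=0$ at its minimizer $X^*$. If $\|\nabla_XF\|\le\alpha\lambda$ at $X$, then*
$$\mathrm{Optimism}\le\frac\epsilon2,\qquad T_l\preceq2\lambda I+\frac{2L}{\alpha\lambda^2}\Sigma_l.$$

In those directions, the policy player fits its logits to its own K-values.

**Lemma 2.** *On $\mathcal S_l$ we can write $K(s)-f(s)=\phi(s)v_l+\xi(s)$, where*
$$\|v_l\|\le2R,\qquad v_l^\top\Sigma_lv_l\le\mathcal E,\qquad \mathbb E_\pi\operatorname{sd}(\xi(s_l))^2\le16L^4\zeta_l^2.$$

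The residual $\xi$ is small under $\pi$, but an optimal policy might steer to states where it is large. This is where a transfer error is normally assumed. The next lemma replaces that assumption. It builds a function that starts small, dominates the residual, and can be increased in expectation only through feature directions that $\pi$ rarely visits.

**Lemma 3.** *There are a function $G$ from states to $[0,L]$, vanishing on $\mathcal S_{L+1}$, and vectors $y_l$ such that*
$$\|y_l\|\le R,\qquad y_l^\top\Sigma_ly_l\le\mathcal E,\qquad \mathbb E_{s\sim\rho}G(s)\le8\sqrt A\,L^{5/2}\zeta,$$
*and, for every $s\in\mathcal S_l$ and every action $a$,*
$$\min\big\{L,\ \operatorname{sp}(\xi(s))+PG(s,a)\big\}\le G(s)+\operatorname{sp}(\phi(s)y_l).$$

Rarely visited directions carry a large bonus, so the three lemmas make the value of the *current* policy nearly optimistic. This gives our main result.

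**Theorem 1.** *Let $M=56AL^4R/(\lambda\tau\sqrt\alpha)$. For every MDP, every feature map $\phi$, every $w\in\mathcal W$, and every $X\succeq0$ with $\|\nabla_XF\|\le\alpha\lambda$,*
$$\mathcal R(\pi)\le\epsilon+M\Big(\sqrt{\mathrm{Gap}}+\zeta(\phi,\pi)\Big).$$

All proofs are in Appendix B. The constant $M$ is polynomial in $d,A,L,B$ and $1/\epsilon$. The left side compares $\pi$ with the best of all policies, while the hypothesis and the right side involve only the trajectories of $\pi$.

Because the MDP is arbitrary, the theorem also applies to each agent of a Markov game when the others' Markov policies are held fixed. If every agent has small gradients and small training error, their policies form an approximate Nash equilibrium.

### 4.2 Function approximation

With the true features of a linear MDP (Jin et al., 2020), and $B$ large enough, backups of functions of the next state are represented exactly. The interest of Theorem 1 lies in features that are wrong, possibly on almost the entire state space. The MDP need not be close to low-rank anywhere except where $\pi$ goes.

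One might hope to replace the supremum in (2) by the error in fitting $K$ alone. This is impossible. On the lock of §3, take $\phi\equiv0$ and $X=0$. Both gradients vanish and $\sum_l\mathbb E_\pi\operatorname{sd}(K(s_l))^2\le2^{-L}$, yet the regret is $1-2^{-L}$. The features must be trained to predict more than the current value.

## 5 Matrix-Risk-Seeking Actor-Critic

One episode gives unbiased estimates of both gradients of (4):
$$\hat g_{w_l}=\big(\hat K_l-\hat J(s_l)\big)\nabla_{w_l}\log\pi(s_l,a_l)+\nabla_{w_l}h(s_l),\tag{6}$$
$$\hat g_{X_l}=\alpha X_l-Y(s_l),\qquad Y(s)=\frac{2L\,T_l^{-1}C(s)T_l^{-1}}{(1+u(s))^2}.\tag{7}$$
Here $\hat K_l=r_l+\sum_{j>l}(r_j+b(s_j)+h(s_j))$, and $\hat J$ is any critic with values in $[0,4L^2]$ that is fixed before the episode. Algorithm 1 (Appendix A) takes one Euclidean step for each player and discards the episode. Its matrices remain in $\mathcal X=\{X\succeq0:\|X_l\|\le L/(\alpha\lambda)\ \text{for all }l\}$ without projection.

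**Training the features.** The features may come from any architecture and be updated by any rule, provided that they move slowly:
$$\sup_{s,a}\|\phi^{t+1}(s,a)-\phi^t(s,a)\|\le N^{-5/6}.\tag{8}$$
For a network that is Lipschitz in its weights, this holds with clipped gradients and a small learning rate. The features can still change completely over the $N$ episodes.

**Theorem 2.** *Let $\kappa=100L^2R/(\alpha\lambda^2)$ and $M'=8M\sqrt{RL\kappa^3}$. In every MDP, from every initialization in $\mathcal W\times\mathcal X$, and for every feature update satisfying (8), Algorithm 1 has*
$$\mathrm{Regret}(N)\le\epsilon N+M'N^{11/12}+M\,\mathbb E\sum_{t=1}^N\zeta(\phi^t,\pi^t).$$

A natural way to train the features is as the bottleneck of a world model. Let $\phi^t(s,a)$ be a probability vector, and let $\mu^t_{l,j}$ be arbitrary outcome distributions chosen before episode $t$. The model is $\hat P^t(\cdot\mid s,a)=\sum_j\phi^t_j(s,a)\mu^t_{l,j}$, and its cumulative excess log-loss is
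$$\mathrm{Loss}(N)=\mathbb E\sum_{t,l}\mathrm{KL}\Big(P(\cdot\mid s^t_l,a^t_l)\,\Big\|\,\hat P^t(\cdot\mid s^t_l,a^t_l)\Big).$$

**Corollary 1.** *For such features, with $B=\sqrt d$ and (8), in every MDP*
$$\mathrm{Regret}(N)\le\epsilon N+M'N^{11/12}+2M\sqrt{(R/\tau)\,N\,\mathrm{Loss}(N)}.$$

**Comparison to other methods.** The agent never plans in this model or samples from it. It also stores no counts or covariances that would go stale as the features change, since $X$ keeps adapting to the current policy and features. The model only has to succeed at the supervised task it is trained on.

## 6 Learning a Hidden Layer on DeepSea

We now give a class on which that supervised task is provably solved. In a *logit MDP* the agent sees raw inputs $x(s,a)\in\mathbb R^n$ with $\|x(s,a)\|\le1$. A label $j$, one of $d$, is drawn from $\operatorname{softmax}(W^\star x(s,a))$, and the outcome is then drawn from a distribution $\mu_{l,j}$. The label is observed with the outcome. The matrix $W^\star$ is unknown, with $\|W^\star\|\le B_0$ and $B_0\ge1$. The distributions $\mu_{l,j}$ are unknown and unrestricted. Related logit transitions were studied with model-based planning by Hwang & Oh (2023).

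We use the two-layer network with hidden layer $\phi(s,a)=\operatorname{softmax}(Wx(s,a))$. After each episode, $W$ takes a gradient step of size $N^{-5/6}/(2L)$ on the cross-entropy $-\sum_l\log\phi_{j_l}(s_l,a_l)$, and is projected onto $\{\|W\|\le B_0\}$.

**Theorem 3.** *In every logit MDP, with $B=\sqrt d$ and from any feasible initialization, this agent has*
$$\mathrm{Regret}(N)\le\epsilon N+\Big(M'+5MB_0\sqrt{RL/\tau}\Big)N^{11/12}.$$
*In particular, its average regret is at most $2\epsilon$ for $N$ polynomial in $d,A,L,B_0$ and $1/\epsilon$. Each episode costs $\mathrm{poly}(n,d,A,L)$ arithmetic operations.*

The class contains a version of DeepSea in which the correct action is a hidden parity of the observation. Fix subsets $I_1,\dots,I_L$ of $\{1,\dots,m\}$, and let the actions be $0$ and $1$. A state shows a flag $z\in\{0,1\}$, initially $1$, and fresh uniform bits $\omega\in\{0,1\}^m$. In layer $l$ put
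$$k=z\Big(a+\sum_{i\in I_l}\omega_i\Big)+1-z.$$
The label $j\in\{0,\dots,m+1\}$ has probability proportional to $\exp(-4L(j-k)^2)$. The next flag is $1$ exactly when $j$ is even. The only reward is the value of the final flag.

**Proposition 1.** *Each such environment is a logit MDP with $d=m+2$ and $B_0=O(L^{3/2}m^3)$. Its optimal value is at least $0.96$, and the uniform policy earns at most $2^{1-L}$.*

*Suppose that one fixed map $\phi$ into the unit ball of a Hilbert space has, for every such environment, a head $v$ with $\|v\|\le B$ such that $\langle\phi(s_1,0)-\phi(s_1,1),v\rangle$ is within $1/2$ of $Q^\star(s_1,0)-Q^\star(s_1,1)$ in $L^2(\rho)$. Then the space has dimension at least $2^{m-1}$, and $B\ge2^{m/2}/5$.*

So uniform dithering takes time exponential in $L$ to find the reward. Guarantees based on linear features, kernels or the neural tangent regime are exponential in $m$. Theorem 3 is polynomial in both.

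## 7 Conclusion

With a matrix for its risk-seeking parameter, the epistemic-risk-seeking game bounds regret by gradients and on-policy prediction error alone. Exploration by stochastic gradients then reduces to supervised learning on the agent's own data, for any slowly changing network. Where gradient descent provably solves that supervised problem, it also solves the RL problem.

## A Main algorithm

**Algorithm 1: Matrix-risk-seeking actor-critic**

Input: $w^1\in\mathcal W$, $X^1\in\mathcal X$, features $\phi^1$, and step sizes $\eta=N^{-1/2}$, $\beta=N^{-1/3}$.

For $t=1,\dots,N$:

1. Play one episode with the policy $\pi^t$ given by $(w^t,\phi^t)$.
2. Compute $\hat g_w$ and $\hat g_X$ from (6) and (7).
3. Set $w^{t+1}=\operatorname{Proj}_{\mathcal W}(w^t+\eta\hat g_w)$ and $X^{t+1}=X^t-\beta\hat g_X$.
4. Update the features subject to (8), and update the critic by any rule.

## B Proofs

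### Proof of Lemma 1

Stack the centered features at $s$, divided by $\sqrt A$, into a vector $x\in\mathbb R^{Ad}$, and let $\mathbf T=I_A\otimes T_l$. Then $u=x^\top\mathbf T^{-1}x$. By the Sherman–Morrison formula,
$$\frac u{1+u}=x^\top(\mathbf T+xx^\top)^{-1}x=\max_y\big\{2x^\top y-(x^\top y)^2-y^\top\mathbf Ty\big\}.$$
This is a maximum of affine functions of $X_l$, so $b$ is convex in $X_l$. The policy does not depend on $X$. Hence the part of $F$ that depends on $X$ is
$$F_0(X)=\mathbb E_\pi\sum_lb(s_l)+\frac\alpha2\|X\|^2,$$
which is $\alpha$-strongly convex. Its gradient is $\alpha X-\bar Y$, where $\bar Y_l=\mathbb E_\pi Y(s_l)\succeq0$.

At the minimizer, $\langle\alpha X^*-\bar Y,X'-X^*\rangle\ge0$ for all $X'\succeq0$. Choosing $X'=\bar Y/\alpha$ gives $\alpha X^*=\bar Y$, so the gradient vanishes. Multiply this identity on both sides by $T_l^*=\lambda I+X_l^*$, which commutes with $X_l^*$:
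$$\alpha\lambda^2X_l^*\preceq\alpha T_l^*X_l^*T_l^*=2L\,\mathbb E_\pi\frac{C(s_l)}{(1+u(s_l))^2}\preceq2L\Sigma_l.$$

If $\|\nabla_XF\|\le\alpha\lambda$, strong convexity gives $\|X-X^*\|\le\lambda$, and the bound on $T_l$ follows. It also gives $F_0(X)\le F_0(X^*)+\alpha\lambda^2/2$. Comparing $X^*$ with $X_l=cI$ for $c=16L^2/\epsilon$, where $u\le1/c$, we get
$$F_0(X^*)\le\frac{2L^2}c+\frac{\alpha Ldc^2}2=\frac\epsilon4.$$
By (3), $\mathrm{Optimism}\le\epsilon/4+\alpha\lambda^2/2+\epsilon/8\le\epsilon/2$. ∎

### Proof of Lemma 2

Define
$$\Omega(f)=(1-\gamma)\tau\log\sum_ae^{f_a/\tau}+\gamma R\log\sum_ae^{f_a/R}.$$
Then $\Omega(f)\ge\max_af_a$, $\pi=\nabla\Omega(f)$ and $h=\Omega(f)-\langle\pi,f\rangle$. Therefore
$$J=b+\Omega(f)+\langle\nabla\Omega(f),K-f\rangle.\tag{9}$$
The head $w_l$ does not affect the trajectory up to $s_l$, the bonus $b$, or $K$ on $\mathcal S_l$. Differentiating (9) thus gives
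$$\nabla_{w_l}F=\mathbb E_\pi\big[\phi(s_l)^\top\,\nabla^2\Omega(f(s_l))\,(K(s_l)-f(s_l))\big].$$
The Hessian satisfies $x^\top\nabla^2\Omega\,x=\frac{1-\gamma}\tau\operatorname{Var}_{p^\tau}(x)+\frac\gamma R\operatorname{Var}_{p^R}(x)$. Using $\operatorname{Var}_p(x)=\min_c\sum_ap_a(x_a-c)^2$ and (3),
$$\frac\tau{8R^2}\operatorname{sd}(x)^2\le x^\top\nabla^2\Omega\,x\le\frac A\tau\operatorname{sd}(x)^2.$$

Apply (2) to $g=(r+J)/(4L^2)$. This gives $w'_l$ with $\|w'_l\|\le R$ such that $\xi=K-\phi w'_l$ satisfies the stated bound. Put $v_l=w'_l-w_l$. Every positive semidefinite $S$ satisfies $x^\top S(x+\xi)\ge\frac12x^\top Sx-\frac12\xi^\top S\xi$. With $x=\phi(s_l)v_l$ this yields
$$\mathrm{Gap}\ge\sum_l\langle\nabla_{w_l}F,v_l\rangle\ge\frac\tau{16R^2}\sum_lv_l^\top\Sigma_lv_l-\frac{8AL^4}\tau\zeta^2.$$
Rearranging gives $\sum_lv_l^\top\Sigma_lv_l\le\mathcal E$. ∎

### Proof of Lemma 3

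We construct $G$ backward from $G=0$ on $\mathcal S_{L+1}$. Suppose it is defined on $\mathcal S_{l+1}$, with values in $[0,L]$. Applying (2) to $g=G/L$ gives $y_l$ with $\|y_l\|\le LB\le R$ such that
$$\xi'(s)=PG(s)-\phi(s)y_l\quad\text{satisfies}\quad\mathbb E_\pi\operatorname{sd}(\xi'(s_l))^2\le L^2\zeta_l^2.$$
For $s\in\mathcal S_l$ set
$$G(s)=\min\big\{L,\ \langle\pi(s),PG(s)\rangle+\operatorname{sp}(\xi(s))+\operatorname{sp}(\xi'(s))\big\}.$$
Thus $G$ accumulates the residual $\xi$ together with the error made in approximating $G$ itself. For every action,
$$PG(s,a)\le\langle\pi(s),PG(s)\rangle+\operatorname{sp}(\phi(s)y_l)+\operatorname{sp}(\xi'(s)),$$
which gives the pointwise inequality of the lemma.

Let $n_l=(\mathbb E_\pi G(s_l)^2)^{1/2}$. The term $\langle\pi(s_l),PG(s_l)\rangle$ is the conditional mean of $G(s_{l+1})$. The inequalities of Minkowski and Jensen, with (1), give
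$$n_l\le n_{l+1}+\sqrt{2A}\,(4L^2+L)\,\zeta_l.$$
Since $\sum_l\zeta_l\le\sqrt L\,\zeta$, we have $n_l^2\le50AL^5\zeta^2$ for all $l$. The case $l=1$ bounds $\mathbb E_\rho G$.

Finally, by (3) and Jensen's inequality,
$$\mathbb E_\pi\operatorname{sd}(PG(s_l))^2\le\mathbb E_\pi\frac1A\sum_aPG(s_l,a)^2\le\frac8\gamma\,n_{l+1}^2.$$
Hence
$$y_l^\top\Sigma_ly_l\le\frac{16}\gamma n_{l+1}^2+2L^2\zeta^2\le\frac{802AL^5R}\tau\zeta^2\le\mathcal E,$$
where the last step uses $R/\tau\ge44L^2$. ∎

### Proof of Theorem 1

Let $s\in\mathcal S_l$ have $u(s)\le1$. The matrix $T_l^{-1/2}C(s)T_l^{-1/2}$ is positive semidefinite with trace at most $1$, so $C(s)\preceq T_l$. Let $z$ be either $v_l$ or $y_l$. By (1) and the three lemmas,
$$\operatorname{sp}(\phi(s)z)\le\sqrt{2A\,z^\top T_lz}\le\delta,\qquad \delta=4R\sqrt{A\lambda}+\frac2\lambda\sqrt{\frac{AL\mathcal E}\alpha}.\tag{10}$$

We prove by backward induction that for every $s\in\mathcal S_l$,
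$$V^\star(s)-J(s)\le G(s)+2(L-l+1)\delta.\tag{11}$$
This is trivial for $l=L+1$. If $u(s)>1$, then $J(s)\ge b(s)\ge L\ge V^\star(s)$ and (11) holds.

Otherwise, let $a$ be optimal at $s$. By (9) and $\Omega(f)\ge f_a$,
$$J(s)\ge f_a(s)+\langle\pi(s),K(s)-f(s)\rangle\ge K(s,a)-\operatorname{sp}(K(s)-f(s)).$$
We also have $V^\star(s)-K(s,a)=P(V^\star-J)(s,a)$. The induction hypothesis, Lemma 2 and (10) therefore give
$$V^\star(s)-J(s)\le PG(s,a)+\operatorname{sp}(\xi(s))+\big(2(L-l)+1\big)\delta.$$
The left side is also at most $L$, so the sum of the first two terms on the right may be truncated at $L$. Lemma 3 and (10) bound the truncated sum by $G(s)+\delta$. This proves (11).

By (5), (11), Lemma 1 and Lemma 3,
$$\mathcal R(\pi)\le\frac\epsilon2+8\sqrt A\,L^{5/2}\zeta+8LR\sqrt{A\lambda}+\frac{4L}\lambda\sqrt{\frac{AL\mathcal E}\alpha}.$$
The third term equals $\epsilon/4$. Since $\sqrt{\mathcal E}\le(12\sqrt A\,L^2R/\tau)(\sqrt{\mathrm{Gap}}+\zeta)$, the second and fourth terms sum to at most $M(\sqrt{\mathrm{Gap}}+\zeta)$. ∎

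### Smoothness of the game

Measure changes in $(w,X,\phi)$ by the norm $\|w\|+\|X\|+\sup_{s,a}\|\phi(s,a)\|$. Let $\Gamma=100L^2R/\lambda^2$, so that $\kappa=\Gamma/\alpha$.

**Lemma 4.** *The first and second derivatives of $\mathbb E_\rho J$ in $(w,X,\phi)$, along any unit directions, are bounded by $\Gamma$. The iterates $X^t$ and all minimizers $X^*$ lie in $\mathcal X$, whose diameter is at most $\kappa$. Moreover $\|\hat g_w\|\le\Gamma$ and $\|\hat g_X\|\le\Gamma$.*

*Proof.* Let $q=1/\lambda$, so $q\ge R/\tau$. Primes denote derivatives along a line with unit direction. We have $|f'|\le R$ and $|f''|\le1$. Each of the two softmax distributions then satisfies $|(\log p)'|\le2q$ and $|(\log p)''|\le3q^2$. Hence $|\pi'|\le2q\pi$ and $|\pi''|\le7q^2\pi$. Using also $h'=-\langle\pi',f\rangle$, we obtain
$$|(\log\pi)'|\le2q,\quad|(\log\pi)''|\le11q^2,\quad|h'|\le2Rq,\quad|h''|\le9Rq^2.$$

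In the notation of Lemma 1, $\|x'\|\le1$, $x''=0$, $\mathbf T'$ has operator norm at most $1$, and $\|\mathbf T^{-1}x\|^2\le qu$. With $y=x'-\mathbf T'\mathbf T^{-1}x$,
$$|u'|\le2\sqrt{qu}+qu\le2q(1+u),\qquad 0\le u''=2y^\top\mathbf T^{-1}y\le4q^2(1+u).$$
It follows that $|b'|\le4Lq$ and $|b''|\le24Lq^2$.

Let $Z=\sum_l(r_l+b(s_l)+h(s_l))$ and $U=\sum_l\log\pi(s_l,a_l)$. Then
$$Z\le4L^2,\quad|Z'|\le3LRq,\quad|Z''|\le15LRq^2,\quad|U'|\le2Lq,\quad|U''|\le11Lq^2.$$
The episode has density $A^Le^U$ relative to the uniform policy, so we may differentiate under the expectation:
$$(\mathbb E_\pi Z)'=\mathbb E_\pi[ZU'+Z'],\qquad(\mathbb E_\pi Z)''=\mathbb E_\pi\big[Z(U''+U'^2)+2U'Z'+Z''\big].$$
These are bounded in absolute value by $5LRq$ and $42L^2Rq^2$. Polarization bounds mixed derivatives by twice the latter, which is less than $\Gamma$. The same estimates give $\|\hat g_w\|\le4LRq$.

Lastly, $\|Y\|\le\operatorname{tr}Y\le2Lqu/(1+u)^2\le Lq$. So $Y/\alpha$ lies in the convex set $\mathcal X$. The same is then true of $X^*=\bar Y/\alpha$ and of $X^{t+1}=(1-\alpha\beta)X^t+\alpha\beta(Y/\alpha)$. Thus $\|\hat g_X\|\le2L^{3/2}q\le\Gamma$, and the diameter of $\mathcal X$ is at most $2L^{3/2}q/\alpha\le\kappa$. ∎

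### Proof of Theorem 2

We combine the two-timescale argument of Lin et al. (2020) with the envelope argument of Davis & Drusvyatskiy (2019), allowing for moving features. Write $\nu=N^{-5/6}$. Let $X^*_t$ minimize $F(w^t,\cdot\,;\phi^t)$, and let $\mathbb E_t$ condition on everything before episode $t$. Note that $L^2$, $\Gamma$ and $1/\alpha$ are all at most $\kappa$.

*The risk-seeking player tracks its best response.* Strong convexity and Lemma 4 give
$$\mathbb E_t\|X^{t+1}-X_t^*\|^2\le(1-2\alpha\beta)\|X^t-X_t^*\|^2+\beta^2\Gamma^2.$$
Because the gradient vanishes at each minimizer, they also give
$$\|X^*_{t+1}-X^*_t\|\le\frac1\alpha\|\nabla_XF(w^{t+1},X_t^*;\phi^{t+1})\|\le\kappa(\eta\Gamma+\nu)\le2\kappa\Gamma\eta.$$
Let $D_t=\mathbb E\|X^t-X^*_t\|^2$. Young's inequality with weight $\alpha\beta$ yields
$$D_{t+1}\le(1-\alpha\beta)D_t+2\beta^2\Gamma^2+\frac{8\kappa^2\Gamma^2\eta^2}{\alpha\beta}.$$
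Summing, with $D_1\le\kappa^2$,
$$\frac1N\sum_tD_t\le\frac{\kappa^2}{\alpha\beta N}+\frac{2\beta\Gamma^2}\alpha+\frac{8\kappa^4\eta^2}{\beta^2}\le11\kappa^4N^{-1/3}.\tag{12}$$

*The policy player is nearly stationary on average.* Let $\bar F_t(w)=\min_XF(w,X;\phi^t)$, which lies in $[0,4L^2]$. By Danskin's theorem, $\nabla\bar F_t$ equals $\nabla_wF$ at the minimizer. The minimizer is $\kappa$-Lipschitz in $w$, so $\nabla\bar F_t$ is Lipschitz with constant $\Lambda=2\kappa^2$. Define
$$\Psi_t(w)=\max_{y\in\mathcal W}\big\{\bar F_t(y)-\Lambda\|y-w\|^2\big\}\in[0,4L^2].$$
Let $\hat w$ be the maximizer at $w=w^t$, and put $\Delta_t=\hat w-w^t$. Then
$$\Lambda\|\Delta_t\|^2\le\bar F_t(\hat w)-\bar F_t(w^t)\le\langle\nabla\bar F_t(w^t),\Delta_t\rangle+\frac\Lambda2\|\Delta_t\|^2.$$
Also $\|\mathbb E_t\hat g_w-\nabla\bar F_t(w^t)\|\le\Gamma\|X^t-X_t^*\|$. Together these give
$$2\Lambda\langle\mathbb E_t\hat g_w,\Delta_t\rangle\ge\tfrac12\Lambda^2\|\Delta_t\|^2-2\Gamma^2\|X^t-X_t^*\|^2.$$
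By Lemma 4 and (8), $|\Psi_{t+1}-\Psi_t|\le\Gamma\nu$ pointwise. Projection is nonexpansive, so taking $y=\hat w$,
$$\Psi_{t+1}(w^{t+1})\ge\Psi_t(w^t)+2\Lambda\eta\langle\hat g_w,\Delta_t\rangle-\Lambda\eta^2\Gamma^2-\Gamma\nu.$$
Take expectations, sum over $t$, and use (12):
$$\frac1N\sum_t\Lambda^2\,\mathbb E\|\Delta_t\|^2\le\frac{8L^2}{\eta N}+44\kappa^6N^{-1/3}+2\Lambda\eta\Gamma^2+\frac{2\Gamma\nu}\eta\le64\kappa^6N^{-1/3}.\tag{13}$$

*From stationarity to regret.* Let $\mathrm{Gap}_t$ be the gap at $(w^t,X_t^*,\phi^t)$. Optimality of $\hat w$ means that $\langle\nabla\bar F_t(\hat w)-2\Lambda\Delta_t,\,y-\hat w\rangle\le0$ for all $y\in\mathcal W$. The diameter of $\mathcal W$ is $2R\sqrt L$, and $\|\nabla\bar F_t\|\le\Gamma\le\Lambda$. Hence
$$\langle\nabla\bar F_t(w^t),y-w^t\rangle\le2R\sqrt L\,\Lambda\|\Delta_t\|+\langle\nabla\bar F_t(\hat w),y-\hat w\rangle+\Gamma\|\Delta_t\|\le7R\sqrt L\,\Lambda\|\Delta_t\|.$$
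By (13) and Jensen's inequality,
$$\frac1N\sum_t\mathbb E\sqrt{\mathrm{Gap}_t}\le8\sqrt{RL\kappa^3}\,N^{-1/12}.$$
The policy $\pi^t$ does not depend on $X$. We may therefore apply Theorem 1 at $(w^t,X_t^*,\phi^t)$, where $\nabla_XF=0$, and sum over $t$. ∎

### Proof of Corollary 1

Given $0\le g\le1$, let $v_j$ be the mean of $g$ under $\mu^t_{l,j}$. Then $\|v\|\le\sqrt d$ and $\phi^t(s)v=\hat P^tg(s)$. Pinsker's inequality gives $(Pg-\hat P^tg)^2\le\mathrm{KL}(P\|\hat P^t)/2$ at each state and action. By (3), the uniform average of a nonnegative function of the action is at most $8/\gamma$ times its average under $\pi^t$. Thus
$$\zeta(\phi^t,\pi^t)^2\le\frac{4R}\tau\,\mathbb E_{\pi^t}\sum_l\mathrm{KL}\big(P(\cdot\mid s_l,a_l)\,\|\,\hat P^t(\cdot\mid s_l,a_l)\big).$$
Substitute into Theorem 2 and apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 3

The cross-entropy $c_t(W)$ of episode $t$ is convex in $W$, and its gradient has norm at most $\sqrt2L$. With step size $\varrho=N^{-5/6}/(2L)$, the matrix $W$ moves by at most $N^{-5/6}$. Softmax is $1$-Lipschitz, so (8) holds.

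For any sequence of convex losses with gradients bounded by $G_0$ on a convex set of diameter $D_0$, projected gradient descent has regret at most $D_0^2/(2\varrho)+\varrho NG_0^2/2$ (Zinkevich, 2003). Therefore
$$\sum_t\big(c_t(W^t)-c_t(W^\star)\big)\le\frac{2B_0^2}\varrho+\varrho NL^2\le5LB_0^2N^{5/6}.$$
The expectation of the left side is the cumulative KL divergence from the true label distributions to the predicted ones.

Apply Corollary 1 with $\mu^t_{l,j}=\mu_{l,j}$. This is permitted because the agent never uses these distributions. By data processing, $\mathrm{Loss}(N)\le5LB_0^2N^{5/6}$, and the regret bound follows. An episode requires only matrix products, projections onto balls, and $L$ inversions of $d\times d$ matrices. ∎

### Proof of Proposition 1

Take $x(s,a)=e_l\otimes(z\omega,\ za+1-z,\ 1)/\sqrt{m+2}$. Up to a term that does not depend on $j$, the logit of label $j$ is $4L(2jk-j^2)$. This is linear in $x$, with a coefficient vector of norm $O(Lm^{5/2})$ for each layer and label. Hence $B_0=O(L^{3/2}m^3)$.

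At each step, $\Pr(j\ne k)\le2\sum_{i\ge1}e^{-4Li^2}\le2.1e^{-4L}$. So $j=k$ throughout the episode, except with probability at most $2.1Le^{-4L}\le\min\{0.04,2^{-L}\}$. When $j=k$ throughout, the reward is $1$ exactly if every action matches its parity. This proves the two claims about values. It also shows that $Q^\star(s_1,0)-Q^\star(s_1,1)$ is within $0.08$ of $\chi_{I_1}(\omega)$, where $\chi_I(\omega)=(-1)^{\sum_{i\in I}\omega_i}$.

The rest is the standard parity argument (see, e.g., Daniely & Malach, 2020). Let $\psi(\omega)=\phi(s_1,0)-\phi(s_1,1)$, so that $\|\psi\|\le2$. For every $I$ there is $v_I$ with $\|v_I\|\le B$ and $\|\chi_I-\langle\psi,v_I\rangle\|_{L^2}\le0.58$.

The $2^m$ parities are orthonormal. Each has squared projection at least $1-0.58^2>1/2$ on the span of the coordinates of $\psi$. That span therefore has dimension at least $2^{m-1}$. Moreover $\langle\mathbb E[\chi_I\psi],v_I\rangle\ge0.42$, so Parseval's identity gives
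$$2^m(0.42/B)^2\le\sum_I\|\mathbb E[\chi_I\psi]\|^2\le4.$$
Thus $B\ge2^{m/2}/5$. ∎

## C Future work

Our guarantees are qualitative. The constant in Theorem 1 scales as $\epsilon^{-9/2}$, and the generic optimization argument turns this into $O(\epsilon^{-192})$ episodes in Theorem 3. This is far from the $\sqrt N$ regret that K-learning attains with exact planning, and we do not know the best rate available to first-order agents. Theorem 3 relies on observed labels to make feature learning convex. With latent labels Corollary 1 still applies, but we cannot show that gradient descent makes the loss small. Finally, the training error (2) asks the features to predict how actions affect every function of the outcome. The proof uses only two such functions per layer, so a smaller class of test functions might extend the result to environments with persistent distractors.
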